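\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\phi}{\varphi}
\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathcal G}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\Kh}{\mathit{Kh}}
\newcommand{\Img}{\mathit{Img}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\rep}{\mathrm{rep}}
\newcommand{\view}{\mathrm{view}}
\newcommand{\res}{{\upharpoonright}}
\newcommand{\PT}{\mathsf P}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\BH}{\mathsf{BH}}
\newcommand{\coBH}{\mathsf{coBH}}
\newcommand{\Check}{\textsc{CheckDKH}}
\newcommand{\problem}[3]{\begin{center}\fbox{\parbox{0.93\textwidth}{\underline{#1}\\[3pt]\textbf{Input:} #2\\\textbf{Question:} #3}}\end{center}}

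\title{Model Checking Distributed Knowing How:\\ Tight Bounds by Alternation Depth and\\ a Classification of Fixed Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model checking distributed knowing how is known to be $\Delta_2^p$-complete. We determine how its complexity depends on the formula. For a nondecreasing, polynomial-time computable and polynomially bounded $d(n)\ge2$, the problem for formulas of alternation depth at most $d(n)$ is complete for $\PT^{\NP[O(d(n)\log n)]}$, already with one group and one proposition letter. If the formula is fixed and each of its agents stands for a team given in the input, the problem is in $\PT$, or complete for one of the classes $\BH_m$, $\coBH_m$, $\BH_m\oplus\coBH_m$ of the Boolean hierarchy, or $\Theta_2^p$-complete. The case is computable from the formula, and every case occurs.
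\end{abstract}

\section{Introduction}

A logic of knowing how describes the goals that agents can knowingly bring about. Liu and Wang's logic of distributed knowing how \cite{LW} combines multi-step plans, as in \cite{Wang,FHLW}, with joint actions of coalitions, as in \cite{NT}. Wang and de Haan \cite{WdH} proved that its model checking problem is $\Delta_2^p$-complete. Their reduction uses formulas whose depth, number of groups and number of proposition letters all grow with the input. This leaves open which of these resources is responsible for the hardness, and how hard it is to check any particular specification.

In this work, we answer both questions. First, the relevant resource is the \emph{alternation depth}, which counts nested $\Kh$-modalities separated by negations. A formula $\phi$ of alternation depth $d$ can be checked on a model with state set $S$ using $\lceil d\log_2(|S||\phi|+1)\rceil+1$ queries to an $\NP$ oracle (Theorem~\ref{upper}). For every depth bound $d(n)\ge2$ satisfying mild regularity conditions, the problem is complete for $\PT^{\NP[O(d(n)\log n)]}$ (Corollary~\ref{hierarchy}). The lower bound needs just one group and one proposition letter. At unbounded depth this gives the theorem of \cite{WdH} under these two further restrictions.

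Second, we classify all fixed formulas. If the groups are fixed as well, model checking is in $\PT$, so we let each agent of the formula stand for a team that is part of the input. The complexity is then governed by how often the truth value of the formula can change as the teams acquire new abilities. If the maximum is $0$, the problem is in $\PT$. If it is a positive integer $m$, the problem is complete for $\BH_m$, $\coBH_m$ or $\BH_m\oplus\coBH_m$. If there is no maximum, it is $\Theta_2^p$-complete. The case can be computed from the formula (Theorem~\ref{classification}). For example, $\Kh_{\{1,2\}}p\wedge\neg\Kh_{\{1\}}p\wedge\neg\Kh_{\{2\}}p$ is $\mathsf{DP}$-complete, and $\Kh_{\{1\}}\neg\Kh_{\{1\}}p$ is $\Theta_2^p$-complete. The main difficulty is to show that a formula with unboundedly many changes already has $n$ changes on structures of size $O(n)$. This rules out any complexity strictly between the Boolean hierarchy and $\Theta_2^p$.

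The closest earlier work is \cite{WdH}, from which we take the fixpoint description of $\Kh$ and the use of intersecting actions to test clauses. Laroussinie, Markey and Oreiby \cite{LMO} proved $\Delta_2^p$-completeness for ATL on alternating transition systems, where joint moves are also intersections. Classes between $\Theta_2^p$ and $\Delta_2^p$ were studied by Castro and Seara \cite{CS} and applied to model checking by Schnoebelen \cite{Sch}. Our upper bounds adapt the census technique \cite{Hem,Got} and the mind change technique \cite{Cai,HHW}. Our reductions start from maximization problems of the kind studied by Krentel \cite{Kre} and Wagner \cite{Wag}.

\section{Preliminaries}

We follow \cite{LW,WdH}. Given a finite set $I$ of agents, the formulas of $\mathsf{DKH}$ are
\[
\phi::=\top\mid p\mid\neg\phi\mid(\phi\wedge\phi)\mid K_G\phi\mid\Kh_G\phi ,
\]
where $p$ is a proposition letter and $G\subseteq I$ is a group. Other connectives are abbreviations. A model $\M$ has a finite set $S$ of states, a valuation $V$, an equivalence relation $\sim_i$ on $S$ for each agent $i$, a set $A_G$ of atomic actions for each group $G$, and a relation $\xrightarrow{a}$ on $S$ for each atomic action $a$. It is required that $A_\emptyset=\emptyset$, and that $A_G\cap A_H=\emptyset$ when $G\subsetneq H$. Models are given explicitly, with the empty sets $A_G$ left out. A \emph{$G$-class} is a class of ${\sim_G}=\bigcap_{i\in G}{\sim_i}$, and $[s]_G$ is the $G$-class of $s$. In particular, $[s]_\emptyset=S$.

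A \emph{distributed action} $\bar a$ of $G$ is a nonempty list of atomic actions $a_k\in A_{H_k}$, where the $H_k$ are pairwise disjoint nonempty subgroups of $G$. Its transition relation is $\bigcap_k\xrightarrow{a_k}$. The original definition allows nested tuples, but it yields exactly the same relations (\cite[Proposition 14]{LW} and \cite[Lemma 3]{WdH}). We write $\Img(E,\bar a)$ for the set of \emph{outcomes} of $\bar a$, that is, the successors of states in $E$. The action is \emph{executable} on $E$ if every state of $E$ has a successor.

A strategy $\sigma$ of $G$ assigns to some $G$-classes $E$ a distributed action of $G$ that is executable on $E$. An execution is a sequence $E_0E_1\cdots$ of $G$-classes in which each $E_{j+1}$ meets $\Img(E_j,\sigma(E_j))$. It is complete if it is infinite or ends outside the domain of $\sigma$. Write $\sem\psi$ for the set of states satisfying $\psi$. Then $K_G\psi$ holds at $s$ iff $[s]_G\subseteq\sem\psi$. The formula $\Kh_G\psi$ holds at $s$ iff, for some strategy of $G$, every complete execution from $[s]_G$ is finite and ends in a class included in $\sem\psi$.

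Call a union $W$ of $G$-classes \emph{$G$-closed} if it includes every $G$-class on which some distributed action of $G$ is executable with all outcomes in $W$. The next lemma restates the fixpoint computation of \cite{WdH}.

\begin{lemma}\label{fixpoint}
$\sem{\Kh_G\psi}$ is the least $G$-closed set that includes $\sem{K_G\psi}$.
\end{lemma}
\begin{proof}
Generate this least set $W$ from $\sem{K_G\psi}$ one class at a time, and assign to each added class the action that justified adding it. Under this strategy, executions move to earlier classes and end in $\sem{K_G\psi}$. Conversely, under any strategy, a class outside $W$ in the domain of the strategy has a successor class outside $W$. So from each class outside $W$ some complete execution avoids $W$. It is infinite or ends in a class not included in $\sem\psi$.
\end{proof}

The \emph{alternation depth} $\ad(\phi)$ is the greatest length of a sequence of occurrences of $\Kh$-modalities in $\phi$ in which each lies in the scope of the preceding one, separated from it by an odd number of negations. If $\phi$ begins with $\Kh$, a longest sequence can be chosen to start with that occurrence. Hence, if a $\Kh$-formula $\theta'$ occurs in a $\Kh$-formula $\theta$ under an odd number of negations, then $\ad(\theta')<\ad(\theta)$.

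The problem \Check{} asks whether $\M,s\models\phi$, given $\M$, $s$ and $\phi$. Call a function $d$ \emph{admissible} if it is nondecreasing, polynomially bounded, computable in time polynomial in $n$, and everywhere at least $2$.

\problem{$\Check_d$}{a model $\M$, a state $s$ and a formula $\phi$, of total size $n$, with $\ad(\phi)\le d(n)$.}{is $\phi$ true at $s$ in $\M$?}

Let $N$ be the set of agents and $\G$ the set of groups that occur in $\phi$. A \emph{team assignment} is a map $\tau$ from $N$ to groups of agents of $\M$. Put $\tau(G)=\bigcup_{i\in G}\tau(i)$, and let $\phi^\tau$ be $\phi$ with each group $G$ replaced by $\tau(G)$. Teams may overlap or be empty. Ordinary model checking is the case $\tau(i)=\{i\}$.

\problem{$\Check[\phi]$, for a fixed formula $\phi$}{a model $\M$, a state $s$ and a team assignment $\tau$.}{is $\phi^\tau$ true at $s$ in $\M$?}

The class $\PT^{\NP[f]}$ consists of the problems decidable in polynomial time with at most $f(n)$ adaptive $\NP$ queries. Thus $\Theta_2^p=\PT^{\NP[O(\log n)]}$ and $\Delta_2^p=\PT^{\NP}$. A language $L$ is in $\BH_m$ if there are $\NP$ languages $L_1\supseteq\dots\supseteq L_m$ such that $w\in L$ iff $w$ belongs to an odd number of them \cite{Cai}. So $\BH_1=\NP$ and $\BH_2=\mathsf{DP}$. The class $\coBH_m$ contains the complements. The class $\BH_m\oplus\coBH_m$ consists of the languages $(L\cap D)\cup(L'\setminus D)$ with $L\in\BH_m$, $L'\in\coBH_m$ and $D\in\PT$. All reductions are polynomial-time many-one reductions.

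\section{The Upper Bound}

Fix $\phi$, with its sets $N$ and $\G$. We describe the abilities of groups by rules, and evaluate $\phi$ when only some of the rules are available.

A \emph{frame} is a finite set $S$ with a valuation and an equivalence relation $\sim_i$ for each $i\in N$. A \emph{rule} is a triple $(G,E,Y)$, where $G\in\G$ is nonempty, $E$ is a $G$-class and $\emptyset\ne Y\subseteq S$. A set $W$ is \emph{closed} under a set $R$ of triples if $Y\subseteq W$ implies $E\subseteq W$ for all $(G,E,Y)\in R$. Let $\cl_R(X)$ be the least such set that includes $X$. It is monotone in both $R$ and $X$. Let $R\res H$ be the set of rules $(G,E,Y)\in R$ with $G\subseteq H$. For a set $R$ of rules, define $\sem\psi_R$ by the usual clauses for letters, connectives and $K$, together with
\[
\sem{\Kh_H\psi}_R=\cl_{R\res H}\bigl(\sem{K_H\psi}_R\bigr).
\]
This set is a union of $H$-classes, because every $G$-class with $G\subseteq H$ is one. Given $R$, all truth sets can be computed in polynomial time.

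A model $\M$ with a team assignment $\tau$ determines a frame, in which $i\in N$ has the relation $\sim_{\tau(i)}$. Its $G$-classes are the $\tau(G)$-classes of $\M$. Let $R_\M$ be the set of all rules $(G,E,\Img(E,\bar a))$, where $\bar a$ is a distributed action of $\tau(G)$ executable on $E$. This set may be exponentially large, but each member has a short certificate, namely $\bar a$.

Put $\nu=|S||\phi|$ and $d=\ad(\phi)$. For $1\le j\le d$, let $c_j(R)\le\nu$ be the sum of $|\sem\theta_R|$ over the $\Kh$-subformulas $\theta$ of $\phi$ with $\ad(\theta)=j$. Define
\[
\score(R)=\sum_{j=1}^d c_j(R)\,(\nu+1)^{d-j}.
\]
The model checking procedure has two steps.
\begin{enumerate}
\item By binary search, find the greatest $k$ such that some $R\subseteq R_\M$ has $|R|\le\nu$ and $\score(R)\ge k$.
\item Accept iff some such $R$ also satisfies $s\in\sem\phi_R$.
\end{enumerate}

\subsection{Correctness}

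The first lemma shows that a few rules determine the truth sets in $\M$.

\begin{lemma}\label{core}
There is $R^*\subseteq R_\M$ with $|R^*|\le\nu$ such that $\sem\psi_R=\sem{\psi^\tau}$ for every subformula $\psi$ of $\phi$ and every $R$ with $R^*\subseteq R\subseteq R_\M$.
\end{lemma}
\begin{proof}
Let $H\in\G$ and let $W$ be a union of $H$-classes of the frame. If $W$ is closed under $R_\M\res H$, then it is $\tau(H)$-closed by definition. Conversely, suppose that $W$ is $\tau(H)$-closed. Take $(G,E,\Img(E,\bar a))\in R_\M\res H$ with $\Img(E,\bar a)\subseteq W$. Then $\bar a$ is also an action of $\tau(H)$, and it is executable with outcomes in $W$ on each $H$-class inside $E$. So $E\subseteq W$. By Lemma~\ref{fixpoint} and induction on $\psi$, we get $\sem\psi_{R_\M}=\sem{\psi^\tau}$.

For each $\Kh$-subformula, compute its truth set under $R_\M$ by applying one rule at a time, each adding at least one state. This uses at most $|S|$ rules. Let $R^*$ collect all rules used. If $R^*\subseteq R\subseteq R_\M$, then by induction on subformulas each closure starts from the same set under $R$ as under $R_\M$, and by monotonicity it gives the same result.
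\end{proof}

The next lemma shows that the score detects any missing rule that matters.

\begin{lemma}\label{score}
If $R\subseteq R_\M$, then either all subformulas of $\phi$ have the same truth sets under $R$ and $R_\M$, or $\score(R)<\score(R_\M)$.
\end{lemma}
\begin{proof}
If some truth set differs, then that of some $\Kh$-subformula differs. Let $j$ be the least alternation depth of such a subformula, and let $\theta$ be any $\Kh$-subformula of depth $j$. We claim that $\sem\psi_R\subseteq\sem\psi_{R_\M}$ for every positive occurrence $\psi$ in $\theta$, and that the reverse inclusion holds for every negative occurrence. Proceed by induction on $\psi$. A negative $\Kh$-occurrence has depth less than $j$, so its two truth sets are equal. For a positive $\Kh$-occurrence, use the monotonicity of $\cl$. The other cases are immediate.

Thus $\sem\theta_R\subseteq\sem\theta_{R_\M}$ for every $\Kh$-subformula $\theta$ of depth $j$, and at least one inclusion is strict. Hence $c_j(R)<c_j(R_\M)$, while $c_i(R)=c_i(R_\M)$ for $i<j$. These numbers are the digits of the two scores in base $\nu+1$.
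\end{proof}

\subsection{Complexity}

\begin{theorem}\label{upper}
Given $\M,s,\phi$ and $\tau$, one can decide whether $\M,s\models\phi^\tau$ in polynomial time with at most $\lceil\ad(\phi)\log_2(|S||\phi|+1)\rceil+1$ queries to an $\NP$ oracle.
\end{theorem}
\begin{proof}
By Lemmas~\ref{core} and~\ref{score}, the first step finds $k=\score(R^*)=\score(R_\M)$. Every $R\subseteq R_\M$ with this score gives the correct truth sets, so the second step is correct. Each query is in $\NP$: guess at most $\nu$ rules with their certificates, and compute the truth sets. Since $0\le k<(\nu+1)^d$, the binary search takes at most $\lceil d\log_2(\nu+1)\rceil$ queries.
\end{proof}

\section{The Lower Bound}

We start from Krentel's description of oracle computations by lexicographic maxima \cite{Kre}.

\begin{lemma}\label{krentel}
Suppose that $L$ is decided in polynomial time with at most $q(n)$ SAT queries, where $q$ is polynomially bounded and computable in time polynomial in $n$. From a word $w$ of length $n$ one can compute in polynomial time a satisfiable CNF $F(x,y)$, where $x$ has $q(n)+1$ variables, such that $w\in L$ iff the lexicographically greatest $x$ with $F(x,\cdot)$ satisfiable ends in $1$.
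\end{lemma}
\begin{proof}
Clock and pad the machine so that it halts after exactly $q=q(n)$ queries, whatever the answers. Consider the following property of $x$: in the run with answers $x_1,\dots,x_q$, every query answered $1$ is satisfiable, and the output is $x_{q+1}$. This property is in $\NP$, so the Cook--Levin construction expresses it by a CNF $F$. The correct answers followed by the correct output have the property. A greater string does not, since its first deviation is either a $1$ for an unsatisfiable query or a wrong output.
\end{proof}

Suppose that $q(n)=(d-1)h$ with $d\ge2$ and $h\ge1$. Insert $h-1$ variables, forced to be $0$, before the last variable of $x$. Now $x$ consists of $d$ blocks of $h$ bits, which we read as numbers $u_1,\dots,u_d<2^h$. Call $u=(u_1,\dots,u_d)$ \emph{feasible} if it extends to an assignment satisfying $F$, and let $u^*$ be the lexicographically greatest feasible tuple. Then $w\in L$ iff $u^*_d>0$. The reduction rests on the following equivalence, for $1\le k\le d$:
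\begin{equation}\label{lex}
u^*_k>c\iff\text{some feasible $u$ has $u_k>c$ and $u_i\ge u_i^*$ for all $i<k$.}
\end{equation}
From left to right, take $u=u^*$. From right to left, the maximality of $u^*$ forces $u_i=u_i^*$ successively for all $i<k$, and then $u_k\le u^*_k$.

\subsection{The reduction}

We regard clauses as sets of literals. For $1\le k\le d$ and $0\le c<2^h$, let $D_{k,c}$ be the clause that is false exactly when block $k$ has value $c$.

\paragraph{Model}
\begin{itemize}
\item The states are divided into two \emph{sides} $\epsilon\in\{0,1\}$, and each state $t$ carries a clause $C(t)$. Side $\epsilon$ contains a \emph{guard} $g^\epsilon$ carrying the empty clause, and an \emph{entry state} $e^\epsilon_{k,c}$ carrying $D_{k,c}$ for all $k,c$. It also contains a \emph{bad state} $b^\epsilon_C$ carrying $C$, for each clause $C$ of $F$ and each $C=D_{k,c}$.
\item The letter $p$ is true exactly on side $0$.
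\item The agents are the variables of $F$, and all epistemic relations are the identity. Agent $z$ has two actions $a_z$ and $a_{\neg z}$. There are no other atomic actions.
\item Put $\Out(t)=\emptyset$ for guards and bad states, and
\[
\Out(e^\epsilon_{k,c})=\{g^{1-\epsilon}\}\cup\{e^{1-\epsilon}_{i,c'}:i<k,\ c'<2^h\}\cup\{b^\epsilon_C:C\in F\}\cup\{b^\epsilon_{D_{k,c'}}:c'\le c\}.
\]
For a literal $\ell$, let $t\xrightarrow{a_\ell}t'$ iff $t'\in\Out(t)$ and $\ell\notin C(t')$.
\end{itemize}
The model is acyclic, and its size is polynomial in $|F|$, $d$ and $2^h$.

\paragraph{Formula}
Let $p_j$ be $p$ for even $j$ and $\neg p$ for odd $j$. Define
\[
\Psi_0=\neg\top,\qquad\Psi_j=\Kh_I(p_{j-1}\wedge\neg\Psi_{j-1}).
\]
Then $\ad(\Psi_d)=d$.

\paragraph{The instance}
$\langle\M,e^{d\bmod2}_{d,0},\Psi_d\rangle$.

\subsection{Examples}

Let $d=2$, $h=1$ and $F=x_1\vee x_2$, so that $u^*=(1,1)$. The formula $\Psi_1$ holds at $e^1_{1,0}$ and fails at $e^1_{1,1}$. From $e^0_{2,0}$, the action $\langle a_{x_1},a_{x_2}\rangle$ has outcomes $g^1$ and $e^1_{1,1}$. Both satisfy $\neg p\wedge\neg\Psi_1$, so $\Psi_2$ holds at $e^0_{2,0}$.

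For $F=\neg x_1\vee\neg x_2$ we have $u^*=(1,0)$. To avoid the bad states, an action at $e^0_{2,0}$ must set $x_2=1$ and therefore $x_1=0$. This leaves the outcome $e^1_{1,0}$, where $\Psi_1$ holds, and $\Psi_2$ fails at $e^0_{2,0}$.

\subsection{Correctness}

A distributed action of $I$ is given by a nonempty consistent set of literals. Its outcomes at $t$ are the states in $\Out(t)$ whose clause contains none of these literals. At an entry state, the guard of the opposite side is always an outcome. So every action is executable there.

\begin{lemma}\label{reduction}
Let $0\le j\le d$ and $\epsilon=j\bmod2$. Then $\Psi_j$ is false at $g^\epsilon$. For $1\le k\le j$, it is true at $e^\epsilon_{k,c}$ iff $u^*_k>c$.
\end{lemma}
\begin{proof}
Proceed by induction on $j$. The case $j=0$ is trivial. Let $j\ge1$ and $X=\sem{p_{j-1}\wedge\neg\Psi_{j-1}}$. The set $X$ lies on side $1-\epsilon$. By the induction hypothesis, $g^{1-\epsilon}\in X$, and for $i<j$ we have $e^{1-\epsilon}_{i,c'}\in X$ iff $c'\ge u^*_i$.

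Let $X'$ be the set of entry states on side $\epsilon$ at which some action has all outcomes in $X$. We claim that $X\cup X'$ is $I$-closed. Only entry states have executable actions. At an entry state on side $1-\epsilon$, every action has the outcome $g^\epsilon\notin X\cup X'$. At an entry state on side $\epsilon$, no outcome is in $X'$. So if some action has all outcomes in $X\cup X'$, the state is in $X'$. This proves the claim. By Lemma~\ref{fixpoint}, $\sem{\Psi_j}=X\cup X'$, which does not contain $g^\epsilon$.

It remains to decide when $e^\epsilon_{k,c}\in X'$ for $k\le j$. Adding literals to an action only removes outcomes, so it suffices to consider total assignments. Take one whose blocks are $u$. Its outcomes are $g^{1-\epsilon}$, the states $e^{1-\epsilon}_{i,u_i}$ for $i<k$, and the bad states in $\Out(e^\epsilon_{k,c})$ whose clause it falsifies. These bad states lie on side $\epsilon$, hence outside $X$. Therefore all outcomes are in $X$ iff the assignment satisfies $F$, $u_k>c$, and $u_i\ge u^*_i$ for all $i<k$. By \eqref{lex}, such an assignment exists iff $u^*_k>c$.
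\end{proof}

\begin{theorem}\label{lower}
For admissible $d$, the problem $\Check_d$ is hard for $\PT^{\NP[O(d(n)\log n)]}$. This holds already for the formulas $\Psi_j$, which use one group, one letter and no $K$, on acyclic models with identity epistemic relations whose only atomic actions are two individual actions per agent. Without a depth bound, \Check{} is $\Delta_2^p$-hard under the same restrictions.
\end{theorem}
\begin{proof}
Suppose that $L$ needs at most $\gamma\,d(n)\log_2(n+2)$ queries, for an integer $\gamma\ge1$. Apply the reduction with $d=d(n)$ and $h=2\gamma\lceil\log_2(n+2)\rceil$. Since $d-1\ge d/2$, the number $(d-1)h$ bounds the number of queries. Since $2^h$ is polynomial in $n$, the reduction takes polynomial time. Add isolated states so that the instance has size at least $n$. It then respects the depth bound, because $d$ is nondecreasing. By Lemma~\ref{reduction}, it is positive iff $u^*_d>0$, that is, iff $w\in L$. For $L\in\Delta_2^p$ with a polynomial query bound $q(n)\ge1$, take $h=1$ and $d=q(n)+1$.
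\end{proof}

Theorems~\ref{upper} and~\ref{lower} together give the first main result.

\begin{corollary}\label{hierarchy}
For admissible $d$, the problem $\Check_d$ is complete for $\PT^{\NP[O(d(n)\log n)]}$. In particular, it is $\Theta_2^p$-complete for every constant $d\ge2$, and complete for $\PT^{\NP[O(\log^{k+1}n)]}$ for $d(n)=\lceil\log_2(n+4)\rceil^k$ with $k\ge1$.
\end{corollary}

\section{Fixed Formulas}

Throughout this section, $\phi$ is fixed. A \emph{chain of length $m$} consists of a frame, a state $s$ and rule sets $R_0\subseteq\dots\subseteq R_m$ such that the truth value of $\phi$ at $s$ under $R_t$ differs from that under $R_{t+1}$ for every $t<m$. The chain \emph{starts true} if $s\in\sem\phi_{R_0}$, and \emph{starts false} otherwise. Let $\mu(\phi)\in\mathbb N\cup\{\infty\}$ be the supremum of the lengths of chains.

\subsection{Bounded chains}

\begin{lemma}\label{bh}
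Suppose that $\mu=\mu(\phi)$ is finite. If $\mu=0$, then $\Check[\phi]\in\PT$. If $\mu>0$, then the problem is in $\BH_\mu\oplus\coBH_\mu$. It is in $\BH_\mu$ if all chains of length $\mu$ start false, and in $\coBH_\mu$ if they all start true.
\end{lemma}
\begin{proof}
Let $L_t$ be the set of instances $(\M,s,\tau)$ that have a chain $\emptyset=R_0\subseteq\dots\subseteq R_t\subseteq R_\M$ at $s$ with $|R_k|\le k\nu$ for all $k$. These sets are in $\NP$ and decrease with $t$, and $L_0$ contains every instance. Given an instance, let $j\le\mu$ be greatest such that it belongs to $L_j$. Let $v\in\{0,1\}$ be the truth value of $\phi$ at $s$ under the empty rule set, which is computable in polynomial time.

Take a chain witnessing membership in $L_j$. By Lemma~\ref{core}, the set $R_j\cup R^*$ gives the correct truth value. So does $R_j$, since otherwise the chain could be extended by $R_j\cup R^*$. Hence the instance is positive iff $v+j$ is odd. For $\mu=0$, the answer is $v$. For $\mu>0$, this is a $\BH_\mu$ condition when $v=0$ and a $\coBH_\mu$ condition when $v=1$.

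If all chains of length $\mu$ start false, then $v+j\le\mu$. The conditions $v+j\ge t$, for $1\le t\le\mu$, define decreasing $\NP$ sets, and the instance belongs to exactly $v+j$ of them. So the problem is in $\BH_\mu$. If all these chains start true, apply this argument to $\neg\phi$.
\end{proof}

\subsection{The reduction}

The next lemma turns any chain into a reduction. An action that fails to satisfy a clause may lead back to the class where it started, and so makes no progress.

\begin{lemma}\label{realize}
Given a chain $R_0\subseteq\dots\subseteq R_m$ at $s$ and CNFs $F_1,\dots,F_m$, one can compute in polynomial time an instance of $\Check[\phi]$ that is positive iff $s\in\sem\phi_{R_j}$. Here $j$ is the greatest index for which $F_j$ is satisfiable, and $j=0$ if there is none.
\end{lemma}
\begin{proof}
Let $F_0$ have no clauses, and let $Z$ be a nonempty finite set containing all variables of the $F_t$. A \emph{task} is a pair $o=(\rho,t)$ with $\rho\in R_t$. The set $T$ of \emph{tags} contains $0$ and, for each task $o=(\rho,t)$, the pair $(o,*)$ and the pairs $(o,C)$ for $C\in F_t$. The model is defined as follows.
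\begin{itemize}
\item Its states are $S\times T$. A letter holds at $(x,\lambda)$ iff it holds at $x$.
\item Its agents are $N\times Z$, and $\tau(i)=\{i\}\times Z$. Agent $(i,z)$ relates $(x,\lambda)$ to $(y,\lambda')$ iff $x\sim_iy$.
\item For each task $o=((G,E,Y),t)$ and each $z\in Z$, the group $G\times\{z\}$ has atomic actions $a_{o,z}$ and $a_{o,\neg z}$. The action $a_{o,\ell}$ leads from each state of $E\times T$ to each state of
\[
\bigl(Y\times\{(o,*)\}\bigr)\cup\bigl(E\times\{(o,C):C\in F_t,\ \ell\notin C\}\bigr),
\]
and has no other transitions.
\end{itemize}
The distinguished state is $(s,0)$.

The $\tau(H)$-classes are the sets $E'\times T$, where $E'$ is an $H$-class. Actions of different tasks have disjoint outcomes and cannot be executed together. So an action of $\tau(H)$ that is executable on $E'\times T$ is given by one task $o=((G,E,Y),t)$ with $G\subseteq H$ and $E'\subseteq E$, and by a nonempty consistent set $\Lambda$ of literals. Its outcomes are $Y\times\{(o,*)\}$ and the sets $E\times\{(o,C)\}$ for the clauses $C\in F_t$ disjoint from $\Lambda$.

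Let $W$ be a union of $H$-classes. We claim that $W\times T$ is $\tau(H)$-closed iff $W$ is closed under $R_j\res H$.

($\Rightarrow$): Let $\rho=(G,E,Y)\in R_j\res H$ and $Y\subseteq W$. The task $(\rho,j)$ and an assignment satisfying $F_j$ give an action with outcomes in $W\times T$. It is executable on $E'\times T$ for every $H$-class $E'\subseteq E$. Hence $E\subseteq W$.

($\Leftarrow$): Suppose that an action as above has all outcomes in $W\times T$. If some clause of $F_t$ is disjoint from $\Lambda$, then $E\subseteq W$ directly. Otherwise $F_t$ is satisfiable. Then $t\le j$, so $(G,E,Y)\in R_j\res H$, and $Y\subseteq W$ gives $E\subseteq W$. In both cases $E'\subseteq W$.

By the claim, Lemma~\ref{fixpoint} and induction, $\sem{\psi^\tau}=\sem\psi_{R_j}\times T$ for every subformula $\psi$ of $\phi$.
\end{proof}

\subsection{Unbounded chains}

To obtain $\Theta_2^p$-hardness from Lemma~\ref{realize}, we need long chains on small frames. We build them from copies of a single frame.

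Fix a frame and a state $s$, and write $[n]=\{1,\dots,n\}$. The \emph{glued frame} has states $S\times[n]$, with the valuation of the first component, and
\[
(x,k)\sim_i(y,l)\iff x\sim_iy\text{ and }(k=l\text{ or }x\sim_is).
\]
For every group $G$, including the empty one, its $G$-classes are $[s]_G\times[n]$ and the sets $E\times\{k\}$ for the other $G$-classes $E$. Given sets $R^1,\dots,R^n$ of triples on the original frame, let $R^1*\dots*R^n$ contain, for each $k$ and each $(G,E,Y)\in R^k$, the triple
\[
(G,E\times[n],Y\times\{k\})\ \text{ if }s\in E,\qquad(G,E\times\{k\},Y\times\{k\})\ \text{ otherwise.}
\]
Gluing is monotone in each $R^k$, and for $n=1$ it changes nothing. Under any rule set, the states $(s,k)$ agree on $\phi$, since they satisfy the same letters and lie in the same $G$-class for every $G$.

The following is a composition lemma in the style of Feferman and Vaught \cite{FV}.

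\begin{lemma}\label{gluing}
There is a number $\kappa$, computable from $\phi$, with the following property. For every frame and state $s$, the rule sets can be coloured with $\kappa$ colours so that the truth value of $\phi$ at $(s,1)$ under $R^1*\dots*R^n$ depends only on the set of colours of $R^1,\dots,R^n$. In particular, it does not depend on $n$.
\end{lemma}
\begin{proof}
Rewrite $\phi$ as a term by replacing $K_G\psi$ with $\neg\Diamond_G\neg\psi$ and $\Kh_G\psi$ with $\mathsf C_G\neg\Diamond_G\neg\psi$. Let $\mathcal O$ be the set of subterms beginning with $\Diamond$ or $\mathsf C$. A term $\theta\in\mathcal O$ with argument $\psi$ is interpreted by $\sem\theta_R=\cl_{Q_\theta(R)}(\sem\psi_R)$, where
\[
Q_{\mathsf C_G\psi}(R)=R\res G,\qquad Q_{\Diamond_G\psi}(R)=\{(G,[x]_G,\{x\}):x\in S\}.
\]
This preserves the meaning of $\phi$. In both cases, $Q_\theta(R^1*\dots*R^n)=Q_\theta(R^1)*\dots*Q_\theta(R^n)$. So one copy can affect another only by adding one of the classes $[s]_G$.

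An \emph{advice} is a function $\eta:\mathcal O\to2^\G$. On the original frame, define $\sem\cdot_{R,\eta}$ by the usual clauses for letters and connectives and by the first equation below. The second equation records which of the classes $[s]_G$ the copy passes on to the others.
\begin{align*}
\sem\theta_{R,\eta}&=\cl_{Q_\theta(R)}\Bigl(\sem\psi_{R,\eta}\cup\bigcup_{G\in\eta(\theta)}[s]_G\Bigr),\\
\rep_R(\eta,\theta)&=\{G\in\G:Y\subseteq\sem\theta_{R,\eta}\text{ for some }(G,[s]_G,Y)\in Q_\theta(R)\}.
\end{align*}
Both depend only on the values of $\eta$ at $\theta$ and its subterms, and both are monotone in $\eta(\theta)$. The \emph{colour} of $R$ is the function $\rep_R$ together with the set $\{\eta:s\in\sem\phi_{R,\eta}\}$. With $r=|\mathcal O||\G|$, there are at most $\kappa=2^{(r+1)2^r}$ colours.

We now construct an advice $\eta$, from the set of colours of $R^1,\dots,R^n$ alone, such that every subterm $\chi$ satisfies
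\begin{equation}\label{slices}
\sem\chi_{R^1*\dots*R^n}=\bigcup_{k=1}^n\sem\chi_{R^k,\eta}\times\{k\}.
\end{equation}
We treat smaller subterms first. Equation \eqref{slices} holds for letters and $\top$, and the connectives preserve it. Let $\theta\in\mathcal O$, and suppose that $\eta$ is defined and \eqref{slices} holds on the proper subterms of $\theta$. For $A\subseteq\G$, let $\eta_A$ extend $\eta$ by the value $A$ at $\theta$, and put
\[
W_k(A)=\sem\theta_{R^k,\eta_A},\qquad\Gamma(A)=\bigcup_k\rep_{R^k}(\eta_A,\theta).
\]
The map $\Gamma$ is monotone and is determined by the set of colours. Let $\eta(\theta)$ be its least fixed point $A^*$. Write $W$ for the truth set of $\theta$ in the glued frame, and $W_k=\{x:(x,k)\in W\}$. We show that $W_k=W_k(A^*)$.

($\subseteq$): The set $\bigcup_kW_k(A^*)\times\{k\}$ includes the truth set of the argument of $\theta$. It is closed under the glued triples that come from triples $(G,E,Y)$ with $s\notin E$, since these act within one copy. If $(G,[s]_G,Y)\in Q_\theta(R^k)$ and $Y\subseteq W_k(A^*)$, then $G\in\Gamma(A^*)=A^*$. Hence $[s]_G\subseteq W_l(A^*)$ for every $l$. So the set is closed under all glued triples and includes $W$.

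($\supseteq$): Let $B=\{G\in\G:[s]_G\times[n]\subseteq W\}$. Each $W_k$ includes the $k$-th slice of the argument and the classes $[s]_G$ for $G\in B$, and it is closed under $Q_\theta(R^k)$. Thus $W_k(B)\subseteq W_k$. If $G\in\Gamma(B)$, then some $(G,[s]_G,Y)\in Q_\theta(R^k)$ has $Y\subseteq W_k$, and so $G\in B$. Therefore $\Gamma(B)\subseteq B$. It follows that $A^*\subseteq B$ and $W_k(A^*)\subseteq W_k(B)\subseteq W_k$.

By \eqref{slices}, the truth value of $\phi$ at $(s,k)$ is determined by $\eta$ and the colour of $R^k$. As this value is the same for all $k$, it is determined by the set of colours.
\end{proof}

\begin{lemma}\label{pumping}
If $\phi$ has a chain of length $2\kappa^2+1$, then for every $n$ it has a chain of length $2n$ on a frame with $O(n)$ states, computable in time polynomial in $n$. In particular, $\mu(\phi)=\infty$.
\end{lemma}
\begin{proof}
Fix such a chain. Among its $\kappa^2+1$ pairs $(R_{2i},R_{2i+1})$, two have the same pair of colours. So the chain contains four sets, in increasing order, with colours $a,b,a,b$. For a set $U$ of colours, let $f(U)$ be the truth value given by Lemma~\ref{gluing}. The case of a single copy shows that $f(\{a\})\ne f(\{b\})$. Hence $f(\{a,b\})$ differs from one of these values. Use the first three or the last three of the four sets, exchanging the names $a$ and $b$ in the second case. We obtain rule sets $P\subseteq P'\subseteq P''$ with colours $a,b,a$ such that $f(\{a\})\ne f(\{a,b\})$.

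Glue $n+1$ copies of the frame, each with the rule set $P$. For $k=1,\dots,n$ in turn, enlarge the rule set of copy $k$ first to $P'$ and then to $P''$. The last copy keeps $P$. The glued rule sets increase, and the set of colours alternates between $\{a\}$ and $\{a,b\}$. This is a chain of length $2n$ at $(s,1)$.
\end{proof}

\subsection{Computing the chain length}

We next bound the frames that need to be searched. The proof is a filtration in which, as in \cite{FHLW}, formulas serve as actions. Distributed knowledge is usually recovered from a pseudo-model by unravelling \cite{FHV}. To keep the frame finite, we use additive secret sharing instead.

\begin{lemma}\label{small}
Given $\phi$ and $m$, it is decidable whether $\phi$ has a chain of length $m$ that starts true, and whether it has one that starts false.
\end{lemma}
\begin{proof}
Given a chain $R_0\subseteq\dots\subseteq R_m$, we construct one with the same length and the same initial value on a frame of computably bounded size. Exhaustive search then decides both questions.

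Let $\Phi$ contain the subformulas of $\phi$, together with $K_G\psi$ for every subformula $\Kh_G\psi$. Put $\Omega=\Phi\times\{0,\dots,m\}$. The \emph{profile} of a state $x$ is $\{(\theta,t)\in\Omega:x\in\sem\theta_{R_t}\}$. For a profile $\pi$, let $\view_H(\pi)$ consist of the pairs $(\theta,t)\in\pi$ in which $\theta$ begins with $K_G$ or $\Kh_G$ for some $G\subseteq H$. States in the same $H$-class have the same $H$-view. In particular, $\view_\emptyset$ is constant.

A new state consists of a profile $\pi$ and sets $v_{G,i}\subseteq\Omega$ for $i\in G\in\G$. For each nonempty $G\in\G$, the symmetric difference of the sets $v_{G,i}$, $i\in G$, must equal $\view_G(\pi)$. Every profile belongs to some new state, and there are at most $2^{|\Omega|(1+|N||\G|)}$ new states. A letter $p$ holds iff $(p,0)\in\pi$. Agent $i$ relates two new states iff they have the same $v_{G,i}$ for all $G\in\G$ containing $i$. For $H\in\G$ we have the following two facts.
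\begin{itemize}
\item[(a)] New states in the same $H$-class have the same $H$-view, since they have the same $v_{H,i}$ for all $i\in H$.
\item[(b)] If a new state has profile $\pi$ and $\pi'$ is a profile with the same $H$-view, then its $H$-class contains a state with profile $\pi'$. Indeed, for $G\subseteq H$ the $G$-views agree, and we keep all the $v_{G,i}$. For $G\not\subseteq H$, we adjust $v_{G,i}$ for one $i\in G\setminus H$.
\end{itemize}
Let $\langle\theta\rangle_t$ be the set of new states whose profile contains $(\theta,t)$. Note that $\langle\theta\rangle_t\subseteq\langle\theta'\rangle_u$ iff $\sem\theta_{R_t}\subseteq\sem{\theta'}_{R_u}$. Let $R'_u$ consist of the triples $(G,E,\langle K_G\psi\rangle_t)$, where $\Kh_G\psi\in\Phi$, $G\ne\emptyset$, $t\le u$, and $E$ is a new $G$-class included in $\langle\Kh_G\psi\rangle_t$. The third component is nonempty, because the closure of the empty set under rules is empty. So $R'_0\subseteq\dots\subseteq R'_m$ are rule sets.

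We show that $\sem\theta_{R'_u}=\langle\theta\rangle_u$ by induction on $\theta\in\Phi$, treating $K_H\chi$ before $\Kh_H\chi$. The Boolean cases are immediate. If a new state is in $\langle K_H\chi\rangle_u$, then by (a) its $H$-class is included in $\langle K_H\chi\rangle_u\subseteq\langle\chi\rangle_u$. If it is not, take an original state with the same profile. The $H$-class of that state contains a state outside $\sem\chi_{R_u}$, and (b) gives a corresponding state outside $\langle\chi\rangle_u$ in the new $H$-class. This settles $K_H\chi$, and also $\Kh_\emptyset\chi$, which is equivalent to $K_\emptyset\chi$.

Let $\theta=\Kh_H\chi$ with $H\ne\emptyset$. By (a), $\langle\theta\rangle_u$ is a union of $H$-classes, so the rules for $\theta$ with $t=u$ give $\langle\theta\rangle_u\subseteq\sem\theta_{R'_u}$. For the converse, $\langle\theta\rangle_u$ includes $\langle K_H\chi\rangle_u$, so it suffices to show that it is closed under $R'_u\res H$. Take such a rule $(G,E,\langle K_G\psi\rangle_t)$ with $\langle K_G\psi\rangle_t\subseteq\langle\theta\rangle_u$. The set $\sem\theta_{R_u}$ includes $\sem{K_G\psi}_{R_t}$ and is closed under $R_t\res G\subseteq R_u\res H$. Hence it includes $\sem{\Kh_G\psi}_{R_t}$. Therefore $E\subseteq\langle\Kh_G\psi\rangle_t\subseteq\langle\theta\rangle_u$.

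The sets $R'_t$ thus form the required chain at any new state with the profile of $s$.
\end{proof}

We can now prove the second main result.

\begin{theorem}\label{classification}
Let $\phi$ be any formula of $\mathsf{DKH}$, and let $\mu=\mu(\phi)$.
\begin{enumerate}
\item If $\mu=0$, then $\Check[\phi]$ is in $\PT$.
\item If $0<\mu<\infty$, then $\Check[\phi]$ is $\BH_\mu$-complete if all chains of length $\mu$ start false, $\coBH_\mu$-complete if they all start true, and $(\BH_\mu\oplus\coBH_\mu)$-complete otherwise.
\item If $\mu=\infty$, then $\Check[\phi]$ is $\Theta_2^p$-complete.
\end{enumerate}
Both $\mu$ and the case that applies are computable from $\phi$.
\end{theorem}
\begin{proof}
The upper bounds are Lemma~\ref{bh} and Theorem~\ref{upper}.

Let $0<\mu<\infty$. Given $\NP$ languages $L_1\supseteq\dots\supseteq L_\mu$ and a word $w$, compute CNFs $F_t$ such that $F_t$ is satisfiable iff $w\in L_t$. The index $j$ of Lemma~\ref{realize} is the number of these languages that contain $w$. With a fixed chain of length $\mu$ that starts false, the resulting instance is positive iff $j$ is odd. This gives $\BH_\mu$-hardness. A chain that starts true gives $\coBH_\mu$-hardness. If both exist, a language $(L\cap D)\cup(L'\setminus D)$ is reduced by testing membership in $D$ and then applying the appropriate one of the two reductions.

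Let $\mu=\infty$ and $L\in\Theta_2^p$. Apply Lemma~\ref{krentel} with $q=O(\log n)$, and put $m=2^{q+1}-1$, which is polynomial in $n$. For $1\le t\le m$, let $F_t$ be $F$ with $x$ fixed to the binary expansion of $t$. Then $w\in L$ iff the index $j$ of Lemma~\ref{realize} is odd. By Lemma~\ref{pumping}, we can compute in polynomial time a chain of length $m$ that starts false, dropping the first or last set of a chain of length $m+1$. Lemma~\ref{realize} completes the reduction.

Finally, use Lemma~\ref{small} for all $m\le2\kappa^2+1$. If there is a chain of length $2\kappa^2+1$, then $\mu=\infty$ by Lemma~\ref{pumping}. Otherwise, the search finds $\mu$ and the initial values of the longest chains.
\end{proof}

\subsection{Examples}

Every case of Theorem~\ref{classification} occurs. Formulas without $\Kh$ have $\mu=0$. In the frames below, all epistemic relations are the identity. We write $x\Rightarrow_G y$ for the rule $(G,\{x\},\{y\})$, and omit $G$ when it is $\{1\}$.

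For letters $r_1,\dots,r_m$, let $\delta_m$ be a Boolean combination saying that the greatest $t$ for which $\Kh_{\{1\}}r_t$ holds is odd, where $t=0$ if there is none. Along any chain this index never decreases. So $\mu(\delta_m)\le m$, and every chain of length $m$ starts false. Such a chain exists: take states $s,y_1,\dots,y_m$ with $r_t$ true only at $y_t$, and add the rules $s\Rightarrow y_t$ in order. Hence $\delta_m$, $\neg\delta_m$ and $p\leftrightarrow\delta_m$ give problems complete for $\BH_m$, $\coBH_m$ and $\BH_m\oplus\coBH_m$, respectively.

The formula $\Kh_{\{1,2\}}p\wedge\neg\Kh_{\{1\}}p\wedge\neg\Kh_{\{2\}}p$ says that two teams know how to achieve $p$ together, but neither does alone. As rules are added, it cannot pass from true to false and back to true. With $p$ true only at $y$, adding $s\Rightarrow_{\{1,2\}}y$ and then $s\Rightarrow y$ gives the values false, true, false. The problem is therefore $\mathsf{DP}$-complete.

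For $\Kh_{\{1\}}\neg\Kh_{\{1\}}p$, take states $s,y_1,\dots,y_n$ with $p$ true only at $s$. Add the rules
\[
s\Rightarrow y_1,\quad y_1\Rightarrow s,\quad s\Rightarrow y_2,\quad y_2\Rightarrow s,\quad\dots
\]
one at a time. The formula holds at $s$ exactly when some rule $s\Rightarrow y_k$ is present without $y_k\Rightarrow s$. So $\mu=\infty$, and the problem is $\Theta_2^p$-complete.

\section{Conclusion and Future Work}

The $\Delta_2^p$-completeness of model checking distributed knowing how is the top of a scale indexed by alternation depth, and one group and one letter suffice for hardness along this scale. For each fixed formula, with teams given in the input, the complexity is determined by the longest chains and can be computed. The procedure that computes it is an exhaustive search, and we leave the complexity of this task open. It would also be interesting to know whether ATL on alternating transition systems admits a similar classification.

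\end{document}
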